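\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\ES}{\mathcal E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
We study approximate initial-state opacity of a chain of $N$ discrete-time control systems with identical contractive dynamics, in which only the subsystems near the two ends may have their own secrets and outputs. The question is what small networks reveal about large ones. For linear subsystems, the answer is determined by whether the compact input set $\U$ is convex. If it is, the optimal opacity level is an eventually periodic function of $N$ up to any prescribed error. For rational data, a computable finite list of sizes then suffices to verify all sizes up to that error. If $\U$ is any non-convex compact set, the sets of sizes at which such a chain can be opaque, with a margin separating them from the other sizes, are exactly the sets decidable in space $2^{O(N)}$. This holds with arbitrarily weak coupling, provided the dimension of the subsystem is unrestricted, and nonlinear subsystems yield no further sets. Consequently, for every non-convex finite union of closed rational boxes, such as $\{0,1\}$ or an interval with a small gap, opacity at all sizes is undecidable even with a margin. Moreover, one fixed linear chain forces every verifier to use exponential memory for infinitely many $N$.
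\end{abstract}

\title[Opacity of contractive linear chains at all sizes]{Convexity of the input set decides whether approximate initial-state opacity of contractive linear chains can be verified at all sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Many cyber-physical systems, such as vehicle platoons and production lines, are assembled from copies of one component. The number of copies is often unknown when the component is designed. A security guarantee for such a design should therefore cover every size of the network.

The security property considered here is \emph{opacity} \cite{Maz,SH}, which asks that every secret behavior have a non-secret explanation. A recent overview is given in \cite{Yin}. For systems with real-valued outputs, Yin, Zamani and Liu \cite{YZL} introduced \emph{approximate opacity}, where the explanation has to match the observed outputs within a tolerance $\delta$. They showed how to verify it on finite abstractions of incrementally stable systems. Liu and Zamani \cite{LZ} constructed such abstractions for networks, one subsystem at a time, under a small-gain condition. Compositional methods for switched systems \cite{LSZ} and for barrier certificates \cite{KLZ} followed.

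The method of \cite{LZ} makes the abstraction cheap to build, but opacity must still be checked on the product of the local models. The last example of \cite{LZ} shows the difficulty. For a cascade of identical linear subsystems, its authors check the sizes $2$, $3$ and $4$, and state the expectation that homogeneity and the topology carry the conclusion to every size. Two questions arise. When can finitely many sizes certify all sizes? And can the exponential cost of the product be avoided for identical, stable, weakly coupled subsystems?

In this paper, we answer both questions for initial-state opacity of contractive linear chains, in terms of the input set $\U$. Let $\delta_N$ be the infimum of the tolerances for which the chain of size $N$ is opaque. We call a set of sizes an \emph{opacity spectrum} if $\delta_N$ is below one threshold on that set and above a larger threshold elsewhere.

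First, we show that for convex $\U$ the sequence $\delta_N$ is a uniform limit of eventually periodic sequences. The spectra are then exactly the eventually periodic sets, and for rational data a cutoff size can be computed for every prescribed error. Second, we show that for \emph{every} non-convex compact $\U$ the spectra are exactly the sets decidable in space $2^{O(N)}$. This is the main part of the paper. The chains that we construct are linear cascades with arbitrarily small gain, whose dimension depends on the spectrum. For a finite union of closed rational boxes, it follows that convexity is necessary and sufficient for computable cutoffs. It is also necessary and sufficient for the existence of any sound verifier that succeeds whenever opacity holds at all sizes with a margin.

Several negative results in neighboring settings are related to ours. Apt and Kozen \cite{AK} proved that verification at all sizes is undecidable for finite-state processes, and cutoffs are known for special classes such as token rings \cite{EN}. Masopust and Yin \cite{MY} proved that opacity of modular automata is EXPSPACE-complete. These hardness proofs store a computation in the states of the components, whereas our components are linear and forget their state after a fixed number of steps. Fijalkow et al.\ \cite{FOPSW} proved that exact reachability of linear systems is undecidable when the input set is a finite union of affine subspaces, chosen as part of the instance. Here the input set is bounded, arbitrary and fixed in advance, and the hardness survives a margin. To our knowledge, approximate opacity at all sizes has not been classified before.

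\section{Notation and Preliminaries}
\subsection{Notation}
We write $\N=\{0,1,\dots\}$ and $[a;b]$ for an interval of integers. The infinity norm and the operator norms induced by it are denoted by $\|\cdot\|$, and $\dist$ and $\diam$ refer to this norm. A \emph{box} is a product of bounded intervals, which may be degenerate and need not be closed. It is \emph{rational} if the endpoints are. A set of integers is \emph{eventually periodic} if its indicator sequence is. We denote by $\ES$ the family of sets $M\subseteq\N_{\ge1}$ for which a deterministic Turing machine decides whether $N\in M$ in space $2^{O(N)}$. This bound is in terms of $N$ itself, not its number of digits. We use Savitch's theorem, the space hierarchy theorem and the closure properties of regular languages in their textbook forms \cite{Sip}.

\subsection{Homogeneous chains}
\begin{definition}\label{def:template}
A \emph{template} consists of nonempty compact sets $\X\subset\R^n$ and $\U\subset\R^p$, an initial set $\X_0\subseteq\X$, a boundary value $\bar w\in\X$, a continuous map $f:\X^3\times\U\to\X$, an integer $\ell\ge1$, and, for each \emph{type} $\tau\in[1;\ell]^2$, a secret set $S_\tau\subseteq\X$ and a Lipschitz output map $h_\tau$ on $\X$. We require that, for some \emph{gain} $\gamma<1$,
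\begin{equation}\label{eq:gain}
\|f(\xi,u)-f(\xi',u)\|\le\gamma\|\xi-\xi'\|\qquad\text{for all }\xi,\xi'\in\X^3,\ u\in\U.
\end{equation}
For $N\ge1$, the network $\Sigma^N$ is
\[
x_i(t+1)=f\big(x_{i-1}(t),x_i(t),x_{i+1}(t),u_i(t)\big),\qquad y_i(t)=h_{\tau(i)}(x_i(t)),\qquad i\in[1;N],
\]
where $u_i(t)\in\U$, $x_0\equiv x_{N+1}\equiv\bar w$ and $\tau(i)=(\min\{i,\ell\},\min\{N+1-i,\ell\})$. Its initial set is $\X_0^N$ and its secret set is $\prod_iS_{\tau(i)}$. We assume that every $\Sigma^N$ has both secret and non-secret initial states.
\end{definition}

We denote by $L_h$ a common Lipschitz constant of the output maps. A template is a \emph{cascade} if $f$ does not depend on $x_{i+1}$. It is \emph{linear} if $f(\xi,u)=A\xi+Bu+f_0$ with $\|A\|\le\gamma$ and $h_\tau(x)=C_\tau x$. A linear template is \emph{rational} if its numerical data are rational and its sets are finite unions of rational boxes.

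\begin{remark}
The product form of the secret is that of \cite{LZ}. The types allow a secret at the head and a special output at the tail, as in the cascade example there. With the whole state as internal output, a linear subsystem is incrementally input-to-state stable with interconnection gain $\gamma/(1-\gamma)$. Hence the small-gain condition of \cite{LZ} holds when $\gamma<1/2$.
\end{remark}

\subsection{Approximate opacity}
Every finite run can be prolonged, so we take all runs to be infinite. A run starts in $\X_0^N$, and it is \emph{secret} if its initial state is. Following \cite{YZL}, $\Sigma^N$ is \emph{$\delta$-approximate initial-state opaque} if, for every secret run and every $T$, some non-secret run has outputs within $\delta$ of it on $[0;T]$. We define the \emph{opacity levels}
\[
\delta_N^T=\sup_{\text{secret runs}}\ \inf_{\text{non-secret runs}}\ \max_{t\le T}\|y(t)-y'(t)\|,\qquad \delta_N=\sup_T\delta_N^T,
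\]
where $y$ and $y'$ are the outputs of the two runs. Thus $\Sigma^N$ is $\delta$-approximate initial-state opaque for every $\delta>\delta_N$ and for no $\delta<\delta_N$.

\section{Opacity Spectra and Finite Abstractions}
In this section, we introduce the object to be classified and prove the facts that hold for all templates. The name is borrowed from spectra of logical sentences \cite{JS}.

\begin{definition}
A set $M\subseteq\N_{\ge1}$ is an \emph{opacity spectrum} of a template if there are $\delta<\delta'$ such that $\delta_N\le\delta$ for all $N\in M$ and $\delta_N\ge\delta'$ for all $N\notin M$.
\end{definition}

By a \emph{finite model} we mean the data of Definition~\ref{def:template} with finite state and input sets, without requirement \eqref{eq:gain}. Its levels are written $\hat\delta_N^T$ and $\hat\delta_N$. They belong to a finite set that does not depend on $N$ or $T$, namely the set of distances between outputs of single subsystems. The next lemma is a two-sided version of the construction in \cite{LZ}.

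\begin{lemma}\label{lem:abs}
For every template and $\varepsilon>0$, there is a finite model with $|\delta_N^T-\hat\delta_N^T|\le\varepsilon$ for all $N$ and $T$. For rational templates and rational $\varepsilon$, it can be computed.
\end{lemma}
\begin{proof}
Let $\nu>0$. Choose a finite $\hat\X_0\subseteq\X_0$ that contains a $\nu$-net of each of the sets $\X_0\cap S_\tau$ and $\X_0\setminus S_\tau$. Choose a finite $\nu$-net $\hat\X$ of $\X$ containing $\hat\X_0$ and $\bar w$. By uniform continuity, there is a finite $\hat\U\subseteq\U$ such that every $u\in\U$ has some $\hat u\in\hat\U$ with $\|f(\xi,u)-f(\xi,\hat u)\|\le\nu$ for all $\xi$. Let $\hat f$ be $f$ rounded to $\hat\X$, and keep the secrets and outputs.

Associate with a concrete run the abstract run obtained by rounding its inputs and its initial state, preserving membership in $S_{\tau(i)}$ for each $i$. Associate with an abstract run the concrete run with the same inputs and initial state. In both cases the state error satisfies $e(0)\le\nu$ and $e(t+1)\le\gamma e(t)+2\nu$, so $e(t)\le2\nu/(1-\gamma)$. Applying this to the secret and to the non-secret runs gives $|\delta_N^T-\hat\delta_N^T|\le4L_h\nu/(1-\gamma)$. For rational templates, the nets can be computed with rational points.
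\end{proof}

\begin{proposition}\label{prop:upper}
Every opacity spectrum of every template belongs to $\ES$. For rational templates, each $\delta_N$ can be computed to any precision.
\end{proposition}
\begin{proof}
In a finite model, $\hat\delta_N>d$ holds if and only if some finite prefix of a secret run has no non-secret match within $d$. Guess this prefix step by step, and store only its current state and the set of current states of its matches. This takes nondeterministic space $2^{O(N)}$, hence deterministic space $2^{O(N)}$ by Savitch's theorem. The algorithm needs only finite tables describing one subsystem of each type. For a spectrum with thresholds $\delta<\delta'$, apply it with $\varepsilon=(\delta'-\delta)/3$ in Lemma~\ref{lem:abs} and $d=(\delta+\delta')/2$. For the second claim, test each possible value of $\hat\delta_N$.
\end{proof}

A fixed horizon allows much more to be said. As in regular model checking \cite{BJNT}, we read the network as a word.

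\begin{proposition}\label{prop:reg}
For a finite model and a fixed $T$, the sequence $(\hat\delta_N^T)_{N\ge1}$ is eventually periodic. Its values, a preperiod and a period can be computed when the outputs are rational.
\end{proposition}
\begin{proof}
Encode a run on $[0;T]$ as the word of length $N$ whose $i$-th letter is $(\tau(i),x_i(0),\dots,x_i(T))$. Correctness of the types is a regular condition. Since each subsystem has its own input, the dynamics constrain only three consecutive letters at a time. Hence the secret runs form a regular language, and so do the non-secret runs. Being within $d$ is a letter-by-letter relation. By projection and complementation, the secret runs with no non-secret match within $d$ form a regular language. Its set of lengths is $\{N:\hat\delta_N^T>d\}$, which is therefore eventually periodic. All these steps are effective, and only finitely many values of $d$ are needed.
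\end{proof}

\section{Convex Input Sets}
We now show that convexity bounds the relevant horizon uniformly in $N$.

\begin{theorem}\label{thm:convex}
Consider a linear template with convex $\U$. For all $N,T\ge1$,
\begin{equation}\label{eq:horizon}
\delta_N^T\le\delta_N\le\delta_N^T+\frac{L_h\diam\X}{(1-\gamma)T}.
\end{equation}
For every $\varepsilon>0$, there is an eventually periodic sequence $(d_N)$ with $|\delta_N-d_N|\le\varepsilon$ for all $N$. For rational templates and rational $\varepsilon$, it can be computed together with a preperiod and a period.
\end{theorem}
\begin{proof}
Let $d>\delta_N^T$ and let $(x,u)$ be a secret run. Take a non-secret run $(x',u')$ that matches it within $d$ on $[0;T]$. Put $\vartheta(t)=\max\{0,1-t/T\}$ and define a third run by
\[
x''(0)=x'(0),\qquad u''(t)=u(t)+\vartheta(t+1)\big(u'(t)-u(t)\big).
\]
It is non-secret, and its inputs are admissible by convexity. Let $\mathbf A$ be the state matrix of $\Sigma^N$, so that $\|\mathbf A\|\le\gamma$. The residual $r=x''-x-\vartheta\cdot(x'-x)$ satisfies $r(0)=0$ and
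\[
r(t+1)=\mathbf Ar(t)+\big(\vartheta(t)-\vartheta(t+1)\big)\mathbf A\big(x'(t)-x(t)\big).
\]
Thus $\|r(t)\|\le\diam\X/((1-\gamma)T)$. For linear templates we take $L_h=\max_\tau\|C_\tau\|$, and then
\[
\|y''(t)-y(t)\|\le\vartheta(t)\|y'(t)-y(t)\|+L_h\|r(t)\|\le d+L_h\|r(t)\|\qquad\text{for all }t\in\N.
\]
This proves \eqref{eq:horizon}. Choose $T$ so that the error term is at most $\varepsilon/2$, apply Lemma~\ref{lem:abs} with $\varepsilon/2$, and put $d_N=\hat\delta_N^T$. Proposition~\ref{prop:reg} completes the proof.
\end{proof}

The next result shows that every periodic pattern occurs. In particular, $\delta_N$ need not converge.

\begin{proposition}\label{prop:periodic}
Let $M$ be eventually periodic and $0<\gamma<1$. There is a linear cascade template with gain $\gamma$ and $B=0$ such that $\delta_N\le1$ for $N\in M$ and $\delta_N\ge2$ for $N\notin M$.
\end{proposition}
\begin{proof}
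There are a finite set $Q$, a map $s:Q\to Q$, an element $j_1$ and a subset $Q_M$ such that $N\in M$ if and only if $s^{N-1}(j_1)\in Q_M$. Impose on Boolean variables $v_{i,j}$ the following clauses at site $i$:
\[
v_{i,j_1}\ \text{ if }i=1;\qquad \neg v_{i-1,j}\vee v_{i,s(j)}\ \ (j\in Q)\ \text{ if }i\ge2;\qquad \neg v_{i,j}\ \ (j\in Q_M)\ \text{ if }i=N.
\]
They are unsatisfiable exactly when $N\in M$.

Take $\ell=2$, $\bar w=0$, and let $\X=\X_0$ be a unit cube. The state of subsystem $i$ consists of $v_i\in[0,1]^Q$, a coordinate $z_{i,c}$ for each clause pattern $c$, and a register. At each step, the register receives $\gamma(v_{i-1},v_i,z_i)$, and $v_i,z_i$ are reset to zero. For each pattern $c$ and each of its literals, with variable $v$, there is an output read from the register. It equals $2z_{i,c}-2v$ for a positive literal and $2z_{i,c}+2v$ for a negative one, with a delay of one step. A local state is secret if $z_{i,c}<1$ for all clauses $c$ imposed at $i$.

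If $N\notin M$, start from a satisfying assignment with $z=0$. A non-secret state has $z'_{i,c}=1$ for some imposed clause. The output belonging to a true literal of that clause then differs by at least $2$ at time $1$.

If $N\in M$, take any secret initial state and round $v$ to Boolean values. Some clause $c$ imposed at some site $i$ is violated. Raise $z_{i,c}$ by $a=1-z_{i,c}\le1$. Raise the variable of each positive literal of this clause by $a/2$, and lower that of each negative literal by $a/2$. These literals round to false, so the new state stays in the cube. It is non-secret, and no output ever changes by more than $a$.
\end{proof}

\section{Construction of Cascades for Non-convex Input Sets}\label{sec:nonconvex}
In this section, $\U$ is compact and not convex. We build a cascade in which the input difference $u'-u$ between a non-secret and a secret run has to spell out a tiling of space and time.

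There are two obstacles. First, the differences tolerated by the intruder form a symmetric convex set, so only the shape of $\U$ can prevent $u'-u$ from fading out as in Theorem~\ref{thm:convex}. Second, the available differences are $\U-u(t)$, so the secret run can make the required difference unavailable. We therefore let the non-secret run issue an \emph{alarm}, which announces that a neighboring input of the secret run deviates from a nominal value by more than $\eta$. An alarm suspends the tiling, but it must be backed by a difference that is impossible under nominal inputs. This evidence has size $\eta$, while the error in recognizing symbols will be of order $\eta^2$.

\subsection{Tile systems}
A \emph{tile system} is a finite set $\Theta$ with relations $H,V\subseteq\Theta^2$, subsets $\Theta_0,\Theta_1$ and labels $\lambda:\Theta\to\{-1,1\}$. Given $\beta:[1;N]\times\N\to\{-1,1\}$, a \emph{tiling for $\beta$} is a map $\theta:[1;N]\times\N\to\Theta$ such that $\theta(1,0)\in\Theta_0$ and, wherever defined,
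\begin{gather*}
\theta(i+1,s)\in H(\theta(i,s)),\qquad\theta(i,s+1)\in V(\theta(i,s)),\\
\theta(N,s)\in\Theta_1,\qquad\lambda(\theta(i,s))=\beta(i,s).
\end{gather*}
The width $N$ is \emph{solvable} if every $\beta$ has a tiling. The next lemma combines the error-guessing argument of Meyer and Stockmeyer \cite{MS}, also used in \cite{MY}, with the usual encoding of computations by tilings \cite{vEB}.

\begin{lemma}\label{lem:tiles}
Every $M\in\ES$ is the set of solvable widths of a tile system. The system can be computed from a machine deciding $M$ and its space bound.
\end{lemma}
\begin{proof}
For a large integer $c\ge2$, put $L=2^{cN}$. There is a one-tape deterministic machine, independent of $N$, that starts on $L-1$ blank cells between two markers $\#$ and stays between them. It computes $N$ from the length of the tape, and writes a letter $\bot$ if and only if $N\notin M$. Its successive configurations form a word $a_0a_1\cdots$ over a finite alphabet $\Gamma$. This word is determined by
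\begin{equation}\label{eq:rec}
a_0\cdots a_L=\#\,{\triangleright}\,\square^{L-2}\,\#,\qquad a_{t+L}=F(a_{t-1},a_t,a_{t+1})\quad(t\ge1),
\end{equation}
where $\triangleright$ is the initial head cell, $\square$ is the blank, and $F$ is a fixed map. We pad $\Gamma$ so that its letters are the bit strings of some fixed length.

Consider a nondeterministic automaton with a finite control and a counter modulo $L$, initially zero. Each transition reads a bit, adds $0$ or $1$ to the counter, and specifies whether this addition overflows. The automaton parses its input into letters. It may guess one violation of \eqref{eq:rec} and confirm it, using the counter to measure the distance $L$. After a confirmation, it runs forever. It blocks if it reads $\bot$ without having confirmed a violation at or before that letter. Its control does not depend on $N$.

The first deviation of a word from $(a_t)$ is a violation of \eqref{eq:rec}. So a word has an infinite run if and only if it contains no $\bot$, or deviates from $(a_t)$ at or before its first $\bot$. Hence all words have infinite runs if and only if $(a_t)$ contains no $\bot$, that is, if and only if $N\in M$.

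Write the counter with $N$ digits in base $2^c$, the least significant in column $1$. A tile records a transition, an old and a new digit, an incoming and an outgoing carry consistent with these digits, a label, and two flags called ``first row'' and ``first column''. In a first-row tile, the old digit is zero and the transition leaves the initial control state. In a first-column tile, the incoming carry is the increment and the label encodes the bit read. All other tiles occur with both labels.

The relation $H$ passes on the transition, the carry and the first-row flag, and switches the first-column flag off. The relation $V$ passes on the new control state, the new digit and the first-column flag, and switches the first-row flag off. The set $\Theta_0$ consists of the tiles with both flags. The set $\Theta_1$ consists of those whose outgoing carry is the overflow bit of the transition. Tilings for $\beta$ are then exactly the infinite runs on the bit sequence $\beta(1,\cdot)$.
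\end{proof}

\subsection{A gap in the input set}
Translating $\U$ only changes the constant $f_0$ of a linear template, so we may translate it freely. The following lemma is the only place where non-convexity is used.

\begin{lemma}\label{lem:gap}
After a translation of $\U$, there are a linear functional $\varphi$, a point $q$ and a number $0\le\rho<1$ such that
\[
0,\ \rho q,\ q\in\U,\qquad\varphi\ge0\text{ on }\U,\qquad\varphi(q)=1,
\]
and the following holds with $q_\mu=(1-\mu)\rho q+\mu q$. For every $0<\alpha\le1$, there is $K>0$ such that, for all $\eta>0$,
\begin{equation}\label{eq:gap}
u\in\U,\quad\mu\in[\alpha,1],\quad\|u-q_\mu\|\le2\eta\qquad\Longrightarrow\qquad\varphi(u)\ge1-K\eta^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $|\cdot|$ be the Euclidean norm. Take $o\in\conv\U\setminus\U$ and a point $q\in\U$ nearest to $o$ in this norm. Translate so that $0\in\U$ minimizes $\varphi_0=\langle q-o,\cdot\rangle$ over $\U$. Then $\varphi_0(o)\ge0$, so $\varphi_0(q)=\varphi_0(o)+|q-o|^2>0$. Put $\varphi=\varphi_0/\varphi_0(q)$. Expanding $|u-o|^2\ge|q-o|^2$ gives
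\begin{equation}\label{eq:quad}
\varphi(u)\ge1-\frac{|u-q|^2}{2\varphi_0(q)}\qquad(u\in\U).
\end{equation}
The open Euclidean ball with center $o$ and radius $|q-o|$ misses $\U$, and
\[
|sq-o|^2=|q-o|^2-2(1-s)\varphi_0(q)+(1-s)^2|q|^2.
\]
Hence $\dist(sq,\U)$ is at least a positive constant times $1-s$ for all $s<1$ close to $1$. In particular, $\rho=\max\{s:0\le s<1,\ sq\in\U\}$ exists, and $q_\mu\notin\U$ for $0<\mu<1$. By compactness, there is $c_\alpha>0$ with $\dist(q_\mu,\U)\ge c_\alpha(1-\mu)$ for $\mu\in[\alpha,1]$. Under the hypothesis of \eqref{eq:gap}, we get $1-\mu\le2\eta/c_\alpha$, and so $\|u-q\|\le2\eta(1+\|q\|/c_\alpha)$. Now apply \eqref{eq:quad}.
\end{proof}

\subsection{Construction of codewords and rules}
Fix a tile system. Choose an integer $k$ with
\[
k\ge2\max_\U\varphi\ (\ge2),\qquad\binom{2k-2}{k-2}\ge|\Theta|+8kp,
\]
and put $m=2k$. A \emph{block} is a sequence $D=(D(0),\dots,D(m-1))$ in $\R^p$. Let $E$ be the set of pairs $e=(l,\chi)$, where $l\in[0;m-1]$ and $\chi$ is a coordinate functional on $\R^p$ or its negative. Write $\bar\chi=\max_\U\chi$. The \emph{alarms} are the $8kp$ pairs $(\uparrow,e)$ and $(\rightarrow,e)$. The \emph{symbols} are the tiles and the alarms.

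Assign to the symbols $\sigma$ distinct $k$-element sets $I_\sigma\subset[0;m-1]$, each containing $0$ and $m-1$. Define the \emph{codeword} $w_\sigma\in\U^m$ and the \emph{score} $\pi_\sigma$ by
\[
w_\sigma(l)=\begin{cases}q,&l\in I_\sigma,\\ \rho q,&l\notin I_\sigma,\end{cases}\qquad\qquad\pi_\sigma(D)=\frac1k\sum_{l\in I_\sigma}\varphi(D(l)).
\]
With $\kappa=(1-\rho)/k\le1/2$, we have $\pi_\sigma(w_\sigma)=1$ and $\pi_\sigma(w_{\sigma'})\le1-\kappa$ for $\sigma'\ne\sigma$. For $J\subseteq\Theta$, let $P_J$ be the convex hull of the codewords of the tiles in $J$ and of all alarms.

A \emph{window} is a tuple $W=(D,D^+,D^-,v,\zeta)$. It consists of three blocks, a vector $v\in\R^p$, and a vector of \emph{flags} $\zeta\in\R^{\{*\}\cup E}$. The blocks will be the current one, the next one in time, and the current one of the left neighbor. For all tiles $\theta$ and all $e=(l,\chi)\in E$, we introduce the following \emph{rules}, in which $\eta\in(0,1]$ is still to be chosen.
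\[
\begin{array}{lll}
&\text{premise}&\text{conclusion}\\ \hline
\text{(R1)}&\zeta_*&\dist(D,P_{\Theta_0})\le\eta\\
&\pi_\theta(D)&\dist(D^+,P_{V(\theta)})\le\eta\\
&\pi_\theta(D^-)&\dist(D,P_{H(\theta)})\le\eta\\[3pt]
\text{(R2)}&\zeta_e&\chi(D(l))\ge\bar\chi+\eta\\
&\pi_{(\uparrow,e)}(D)&\chi(D^+(l))\ge\bar\chi+\eta\\
&\pi_{(\rightarrow,e)}(D^-)&\chi(D(l))\ge\bar\chi+\eta\\[3pt]
\text{(R3)}&\pi_\theta(D)&\lambda(\theta)\varphi(v)\ge1/2\\[3pt]
\text{(R4)}&\pi_\sigma(D),\ \ \sigma\in(\Theta\setminus\Theta_1)\cup(\{\rightarrow\}\times E)\quad&1\le0
\end{array}
\]
A rule is meant to enforce its conclusion when its premise is close to $1$ or larger. Rule (R4) will be used only at the last subsystem.

The distance to a polytope in the infinity norm is a maximum of finitely many affine functions. We split (R1) accordingly. After moving all terms to one side, every rule is a pair $(\pi,g)$ with a linear premise $\pi(W)$ and a conclusion $g(W)=\psi(W)+g_0\le0$. The linear part $\psi$ depends on neither $\eta$ nor $\zeta$.

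Call a window \emph{admissible} if $v$ and all entries of its blocks lie in $\U-\U$. Choose $G\ge1$ such that $|\psi|\le G$ on admissible windows and $|g_0|\le G$, for all rules and all $\eta\in(0,1]$. Put $\Lambda=4G/\kappa$. Take $K$ from Lemma~\ref{lem:gap}, with $1/\alpha$ equal to the number of symbols. None of these constants depends on $\eta$, so we can now fix $\eta>0$ with
\begin{equation}\label{eq:eta}
\eta\le\tfrac12,\qquad\Lambda K\eta\le\tfrac12,\qquad K\eta^2+2\|\varphi\|\eta<\tfrac\kappa2.
\end{equation}
Put $\Delta=\eta/(4\Lambda)$. A premise \emph{fires} if its value is at least $1-K\eta^2$, and a symbol fires on a block if its score does.

\begin{lemma}\label{lem:decode}
If $D\in\U^m$ and $\dist(D,P_J)\le2\eta$, then exactly one symbol fires on $D$. It is an alarm or belongs to $J$.
\end{lemma}
\begin{proof}
Let $\sum_\sigma\omega_\sigma w_\sigma$ be a convex combination within $2\eta$ of $D$, supported on $J$ and the alarms. Some $\sigma$ has $\omega_\sigma\ge\alpha$. For $l\in I_\sigma$, the $l$-th entry of the combination is $q_\mu$ with $\mu\ge\alpha$. So $\sigma$ fires by \eqref{eq:gap}. If any symbol $\sigma'$ fires, then
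\[
1-K\eta^2\le\pi_{\sigma'}(D)\le1-\kappa(1-\omega_{\sigma'})+2\|\varphi\|\eta.
\]
By \eqref{eq:eta}, this forces $\omega_{\sigma'}>1/2$, which holds for at most one symbol.
\end{proof}

Next, we turn each rule into one linear output, by a homogeneous form of the big-$M$ device of integer programming:
\begin{equation}\label{eq:row}
Y(W)=\frac{\Lambda\pi(W)+\psi(W)}{\Lambda-g_0}.
\end{equation}

\begin{lemma}\label{lem:row}
Let $(\pi,g)$ be a rule and $W$ an admissible window.
\begin{enumerate}
\item[(a)] Suppose that $-1/2\le\pi(W)\le1$, and that $\pi(W)\le1-\kappa$ or $g(W)\le0$. Then $|Y(W)|\le1$.
\item[(b)] If the premise fires and $g(W)\ge\eta$, then $Y(W)\ge1+\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $0<\Lambda-G\le\Lambda-g_0\le2\Lambda$ and
\[
Y-1=\frac{\Lambda(\pi-1)+g}{\Lambda-g_0}.
\]
In (a), the numerator is non-positive, because $\Lambda\kappa=4G$ and $g\le2G$. Also $\Lambda\pi+\psi\ge-\Lambda/2-G\ge-(\Lambda-G)$, so $Y\ge-1$. In (b), the numerator is at least $\eta-\Lambda K\eta^2\ge\eta/2$.
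\end{proof}

\subsection{Construction of the cascade}
Fix $0<\gamma<1$ and put $R=4m$. The state of a subsystem consists of three shift registers: $a^0,\dots,a^R$ and $b^1,\dots,b^R$ with entries in $\R^p$, and $z^0,\dots,z^{R+1}$ with entries in $\R^{\{*\}\cup E}$. Their first entries are updated by
\[
a_i^0(t+1)=u_i(t),\qquad b_i^1(t+1)=\gamma a_{i-1}^0(t),\qquad z_i^0(t+1)=0.
\]
Every other entry receives $\gamma$ times the preceding entry of its register. Take $\bar w=0$, $\ell=2$, and the invariant box
\[
\X=\X_0=\big\{\|a\|,\|b\|\le\max\nolimits_{u\in\U}\|u\|,\ \ \|z\|\le2\big\}.
\]
A state of the first subsystem is secret if all coordinates of $z^0$ are less than $-1$. For all other subsystems, $S_\tau=\X$.

For $t\ge0$, the state $x_i(t+R+1)$ contains, multiplied by fixed powers of $\gamma$, all entries of the window $W_i(t)$ given by
\begin{gather*}
D(l)=u_i(t+l),\qquad D^+(l)=u_i(t+3m+l),\qquad D^-(l)=u_{i-1}(t+l),\\
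v=u_i(t+2m),\qquad\zeta=z_i^0(t),
\end{gather*}
where $u_0\equiv0$. We can thus define linear output maps such that $y_i(t+R+1)$ lists the numbers $Y(W_i(t))$ for the rules (R1)--(R3), and also for (R4) if $i=N$. This is a linear cascade template with gain $\gamma$.

For two runs, the output difference is obtained by applying \eqref{eq:row} to the difference of their windows, which is admissible. If the initial states differ only in $z_1^0$, this remains true for $-R-1\le t<0$, with all differences at negative times taken to be zero.

\begin{theorem}\label{thm:cascade}
For this template, $\delta_N\le1$ if the width $N$ is solvable, and $\delta_N\ge1+\Delta$ otherwise.
\end{theorem}
\begin{proof}
The \emph{cell} $(i,s)$ refers to the inputs of subsystem $i$ in the $s$-th period of length $3m$. Its \emph{code slots} are the times $3ms+l$ with $l\in[0;m-1]$, and its \emph{label slot} is the time $3ms+2m$. Throughout, $d=u'-u$, and all blocks and windows are those of the difference of the two runs.

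\emph{Solvable widths.} Consider any secret run, with inputs $u$. Call the cell $(i,s)$ \emph{dirty} if $\chi(u_i(3ms+l))<-\eta$ for some $(l,\chi)\in E$, and fix one such pair $e(i,s)$. Otherwise the cell is \emph{clean}, and the inputs in its code slots have norm at most $\eta$. Put $\beta(i,s)=1$ if the input in the label slot has $\varphi\le1/2$, and $\beta(i,s)=-1$ otherwise. Let $\theta$ be a tiling for $\beta$. Define $u'$ as follows, with $u'=u$ at all times not mentioned.
\begin{itemize}
\item In a label slot, $u'=q$ if $\beta=1$, and $u'=0$ if $\beta=-1$. Then $\beta\varphi(d)\ge1/2$ there.
\item In a dirty cell with $e(i,s)=(l,\chi)$, the $l$-th code slot receives a maximizer of $\chi$ over $\U$. Then $\chi(d)>\bar\chi+\eta$ there.
\item In a clean cell, the code slots receive $w_{\sigma(i,s)}$, where
\[
\sigma(i,s)=\begin{cases}(\rightarrow,e(i+1,s))&\text{if $i<N$ and $(i+1,s)$ is dirty},\\(\uparrow,e(i,s+1))&\text{otherwise, if $(i,s+1)$ is dirty},\\ \theta(i,s)&\text{in the remaining case}.\end{cases}
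\]
The block of $d$ in these slots is within $\eta$ of $w_{\sigma(i,s)}$.
\end{itemize}
In the initial state, raise one coordinate of $z_1^0$ to $-1$: the coordinate $e(1,0)$ if the cell $(1,0)$ is dirty, and the coordinate $*$ otherwise. The new run is non-secret. The only nonzero flag difference occurs at $i=1$, $t=0$, and it lies in $(0,1]$.

We now bound all scores, including those at times not aligned with a cell. Let $\sigma$ be any symbol, and let $D$ be the block of some $d_i$ on any $m$ consecutive times. By the spacing of the slots, these times meet the code slots of one cell, or one label slot, or no slot. Unless they meet the code slots of a clean cell, $D$ has at most one nonzero entry, so
\[
|\pi_\sigma(D)|\le\tfrac1k\max\nolimits_\U\varphi\le\tfrac12\le1-\kappa.
\]
Suppose they meet the code slots of a clean cell $(i,s)$. In these slots $0\le\varphi(u)\le\|\varphi\|\eta\le1/2$, so every entry of $D$ has $\varphi\in[-1/2,1]$. If the block is not aligned with the code slots, then $D(0)=0$ or $D(m-1)=0$, and both positions belong to $I_\sigma$. If it is aligned and $\sigma\ne\sigma(i,s)$, then $\varphi(D(l))\le\rho$ for some $l\in I_\sigma$. In both cases, $\pi_\sigma(D)\le1-\kappa$.

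Hence every premise lies in $[-1/2,1]$. It can exceed $1-\kappa$ only if it is the raised flag, or the score of $\sigma(i,s)$ on the code slots of a clean cell $(i,s)$. In these cases the conclusions hold. For a flag or an alarm, this is immediate from the definitions. If $\sigma(i,s)$ is a tile, then its upper neighbor is clean, and so is its right neighbor if $i<N$. Each of them carries an alarm or its tile from $\theta$, which gives (R1). The label slot gives (R3). No symbol listed in (R4) is used in column $N$. By Lemma~\ref{lem:row}(a), the outputs differ by at most $1$ at all times.

\emph{Unsolvable widths.} Let $\beta$ have no tiling. By K\H onig's lemma, there is $\bar s$ such that the rows $0,\dots,\bar s$ already have none. Consider a secret run in which all coordinates of $z_1^0(0)$ equal $-2$. Its inputs are zero, except in the label slots with $\beta=-1$, where they maximize $\varphi$ over $\U$. Suppose that the outputs of some non-secret run differ from its outputs by less than $1+\Delta$ up to time $3m\bar s+R+1$.

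The block $D_{i,s}$ of $d$ in the code slots of any cell lies in $\U^m$, and $\beta\varphi(d)\ge0$ in every label slot. Consider the windows at the times $3ms$ with $s\le\bar s$. By Lemma~\ref{lem:row}(b), every rule whose premise fires there has $g<\eta$. This has three consequences.
\begin{itemize}
\item No premise of (R2) or (R4) fires, because these rules have $g\ge\eta$ on blocks in $\U^m$. Thus no flag $\zeta_e$ fires. No alarm fires on $D_{i,s}$ either: $(\uparrow,e)$ is excluded at subsystem $i$, and $(\rightarrow,e)$ is excluded at subsystem $i+1$, or by (R4) if $i=N$. A tile that fires on $D_{N,s}$ belongs to $\Theta_1$.
\item A tile that fires on $D_{i,s}$ has label $\beta(i,s)$. Otherwise (R3) would have $g\ge1/2\ge\eta$.
\item If a premise of (R1) fires, the distance in its conclusion is less than $2\eta$.
\end{itemize}
The second run is non-secret, so some flag difference at $i=1$, $t=0$ is at least $1$. It must be $\zeta_*$. By (R1) and Lemma~\ref{lem:decode}, exactly one symbol fires on $D_{1,0}$, and it is a tile in $\Theta_0$. In the same way, suppose a tile $\theta$ fires on a cell. Then exactly one symbol fires on its right neighbor, and it lies in $H(\theta)$. Exactly one fires on its upper neighbor, and it lies in $V(\theta)$. This holds whenever these neighbors belong to $[1;N]\times[0;\bar s]$. By induction on $i+s$, the firing symbols form a tiling of the rows $0,\dots,\bar s$ for $\beta$, a contradiction. Hence $\delta_N\ge1+\Delta$.
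\end{proof}

\begin{remark}\label{rem:eff}
Suppose that $\U$ is a finite union of closed rational boxes and $\gamma$ is rational. Then $o$ and the translation in Lemma~\ref{lem:gap} can be chosen rational, and $q$, $\varphi$, $\rho$ and all $\bar\chi$ are rational. An integer $K$ satisfying \eqref{eq:gap} can be found by Tarski's decision procedure for the real field. The affine pieces of $\dist(\cdot,P_J)$ are rational and computable by linear programming duality. Thus a rational template and a rational $\Delta$ can be computed from the tile system.
\end{remark}

\begin{remark}
The secret flags never influence the state of another subsystem, and the whole network forgets its initial state after $R+2$ steps. What travels along the chain is the constraint on the inputs of a non-secret explanation. Since secret states occur only at time $0$, Theorem~\ref{thm:cascade} also holds for approximate infinite-step opacity as defined in \cite{YZL}.
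\end{remark}

\section{Dichotomy Result}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\U\subset\R^p$ be nonempty and compact, and let $0<\gamma<1$. Consider the linear templates, of all state dimensions, with input set $\U$ and gain at most $\gamma$. Their opacity spectra are exactly
\begin{enumerate}
\item[(a)] the eventually periodic sets, if $\U$ is convex;
\item[(b)] the sets in $\ES$, if $\U$ is not convex.
\end{enumerate}
In both cases, cascades suffice. No template, linear or not, has a spectrum outside $\ES$.
\end{theorem}
\begin{proof}
Let $\U$ be convex and let $M$ be a spectrum with thresholds $\delta<\delta'$. Theorem~\ref{thm:convex} with $\varepsilon=(\delta'-\delta)/3$ gives $M=\{N:d_N\le(\delta+\delta')/2\}$, which is eventually periodic. The converse is Proposition~\ref{prop:periodic}. If $\U$ is not convex, every $M\in\ES$ is a spectrum by Lemma~\ref{lem:tiles} and Theorem~\ref{thm:cascade}. Proposition~\ref{prop:upper} gives the remaining claims.
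\end{proof}

The next result draws the consequences for verification.

\begin{corollary}\label{cor:main}
Fix a nonempty finite union $\U$ of closed rational boxes and a rational $0<\gamma<1$. For the class of rational templates with input set $\U$ and gain at most $\gamma$, the following are equivalent.
\begin{enumerate}
\item[(i)] The set $\U$ is convex.
\item[(ii)] From a template and a rational $\varepsilon>0$, one can compute a cutoff $N_0$ such that $\sup_N\delta_N\le\max_{N\le N_0}\delta_N+\varepsilon$.
\item[(iii)] From a template, one can compute $\sup_N\delta_N$ to any precision.
\item[(iv)] Some procedure, given a template and a rational $\delta$, accepts whenever $\sup_N\delta_N<\delta$ and never accepts when $\sup_N\delta_N>\delta$. It need not halt when it does not accept.
\item[(v)] Every opacity spectrum can be decided in space $O(2^N)$.
\end{enumerate}
\end{corollary}
\begin{proof}
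Assume (i) and apply Theorem~\ref{thm:convex} with $\varepsilon/2$. The sequence $(d_N)$ takes all its values by the end of its first period, which gives (ii). Statement (ii) implies (iii) by Proposition~\ref{prop:upper}. Statement (iii) implies (iv) by increasing the precision until $\sup_N\delta_N<\delta$ is certified.

Assume (iv), and suppose that $\U$ is not convex. Given a Turing machine, let $M$ be the set of $N$ such that it does not halt within $N$ steps. Lemma~\ref{lem:tiles}, Theorem~\ref{thm:cascade} and Remark~\ref{rem:eff} produce a template and a rational $\Delta>0$. We have $\sup_N\delta_N\le1$ if the machine never halts, and $\sup_N\delta_N\ge1+\Delta$ otherwise. With $\delta=1+\Delta/2$, the procedure would accept exactly the non-halting machines, which is impossible. Hence (iv) implies (i).

Statement (i) implies (v) by Theorem~\ref{thm:main}(a). For the converse, let $n$ be the number of binary digits of $N$, so that $N<2^n\le2N$. The space hierarchy theorem gives a set $M$ decidable in space $O(2^{2^{n+1}})$ but not in space $O(2^{2^n})$. This set belongs to $\ES$ and is not decidable in space $O(2^N)$. If $\U$ is not convex, it is a spectrum of a rational template, so (v) fails.
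\end{proof}

\begin{remark}
Statement (iv) covers every proof system with mechanically checkable finite certificates, since the certificates can be enumerated. For non-convex $\U$, every sound method for opacity at all sizes therefore fails on some template that is opaque with a margin, whether it uses simulation functions, barrier certificates or induction on $N$. By (v), there is also one fixed template for which any algorithm separating $\delta_N\le1$ from $\delta_N\ge1+\Delta$ needs more than $2^N$ memory cells for infinitely many $N$. In the worst case, the local abstractions of \cite{LZ}, followed by a subset construction on their product, are thus optimal in memory up to the constant in the exponent.
\end{remark}

\section{Example}
\subsection{The cascade of Liu and Zamani}
The cascade in \cite{LZ} is
\[
x_i(t+1)=0.1x_i(t)+0.05x_{i-1}(t)+0.145,
\]
with initial states in $(0,0.6)^N$, output $x_N$, and the secret defined by $x_1\le0.2$ and $x_2\ge0.4$. It is a linear template with $\ell=3$ and $\gamma=0.15$. Its input set is a single point, so it falls under Theorem~\ref{thm:main}(a). A direct estimate is also available. Moving $x_1(0)$ just above $0.2$ does not affect the output before time $N-1$, and changes it by at most $0.2\cdot0.15^t$ at time $t$. Hence $\delta_N\le0.2\cdot0.15^{N-1}$, and the conclusion drawn in \cite{LZ} for this network holds at every size.

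\subsection{An actuator with a small gap}
Let $\U$ be $[0,1]$ with an arbitrarily short open interval removed from its interior. By Theorem~\ref{thm:main}(b), some linear cascade with one such scalar input per subsystem is opaque, with a margin, exactly when $N$ is prime. By part (a), no linear template with $\U=[0,1]$ behaves in this way.

Linearity cannot be dropped from part (a). Apply part (b) to the arc $\{(u,u^2):0\le u\le1\}$, and regard $u\in[0,1]$ as the input. Then every set in $\ES$ is a spectrum of a cascade with a convex input set whose only nonlinearity is the term $u^2$.

\section{Conclusion}
We determined the opacity spectra of contractive linear chains for every compact input set. Convex input sets give periodic behavior and, for rational data, computable cutoffs. Every non-convex input set already gives all spectra available to nonlinear subsystems. The cutoffs obtained from Proposition~\ref{prop:reg} can be very large, and the subsystems of Section~\ref{sec:nonconvex} have a high dimension and a small margin. Sharp cutoffs, subsystems of fixed low dimension, other topologies and current-state opacity are not treated here.

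\end{document}
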